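# Beyond a Single Filter: Exactly Which Quantized Networks the Straight-Through Estimator Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The straight-through estimator (STE) is the standard tool for training networks with quantized weights and activations. Jeong, Xin and Yin proved that the ReLU STE recovers one binary filter acting on disjoint Gaussian patches, given the second layer. We determine exactly when their algorithm succeeds for two-layer networks with any number of filters, arbitrarily overlapping patches, several outputs and any finite codebook. Let $A$ be the linear map obtained by deleting the activations from the network. STE learns the teacher from every initialization if and only if no other point in the convex hull of the quantized weights has the same image under $A$. In that case, a sample size linear in the filter dimension gives any prescribed accuracy, however long training continues. In general, small-step STE first approaches the solution of a linear program whose objective is the initialization. When the criterion fails, label noise can keep STE away from the teacher forever. For binary weights the criterion holds for a broad class of normalized non-Gaussian inputs, and it yields a sharp phase transition: a generic convolutional network with $m$ disjoint patches and one output is learnable up to about $2m$ channels and no further.

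**Keywords.** quantization, straight-through estimator, convex relaxation, phase transition

**MSC codes.** 68T07, 68Q32, 90C26, 94A12

## 1 Introduction

Storing weights and activations in a few bits makes neural networks much cheaper to run. It also makes the training loss piecewise constant, so its gradient is useless. In practice one keeps real latent weights, evaluates the network at their quantization, and backpropagates with invented derivatives for the discontinuous operations [3, 5]. This device is the straight-through estimator (STE). The basic theoretical question is which networks it can learn.

Guarantees for recovering quantized hidden weights have centered on one model: a single filter applied to disjoint Gaussian patches. Long, Yin and Xin [15] studied it with infinite data. Jeong, Xin and Yin [14] gave the first finite-sample theory. For a binary filter of dimension $n$, they showed that $O(n^2)$ samples suffice for the rounded average of the iterates to equal the teacher, and $O(n^4)$ for the iterates to visit it infinitely often.

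Their argument follows one coordinate at a time, which works because each wrong weight is pushed toward its correct sign regardless of the others. With several filters or overlapping patches, a wrong weight can be pushed further astray and a correct one can be overturned. We show that STE nevertheless obeys a simple global rule. Its mean update conserves certain linear functions of the latent weights, and these conservation laws are the only obstacle to learning.

### 1.1 Contributions

We keep the algorithm, the loss and the known second layer of [14], and allow a general hidden layer.

- **An exact criterion.** STE converges to the teacher from every initialization if and only if an explicit system of linear inequalities is feasible (Theorem 1).
- **Linear sample complexity.** For a learnable teacher, $O(n/\varepsilon^2)$ samples give error $\varepsilon$, with a constant determined by a condition number and the bit-width (Theorem 2). The bound is uniform over initializations, step sizes and training times.
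- **The behavior when learning fails.** With small steps, the averaged iterates approach the solution of a linear program (Theorem 3). With label noise, the error can stay bounded below for all time, however large the sample (Theorem 4).
- **A sharp capacity.** No architecture allows STE to learn a typical binary teacher with substantially more than two weights per input–output pair (Theorem 5). Generic dense and convolutional networks attain this limit (Theorem 6).

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\theta(t)=\mathbf 1_{\{t\ge0\}}$. Vectors and elements of $\mathbb R^{d\times D}$ carry the Euclidean norm, and linear maps the operator norm. The sub-Gaussian and sub-exponential norms are $\psi_2$ and $\psi_1$ [19]. Unless stated otherwise, $C,c>0$ depend only on the $\psi_2$ norm of an input coordinate and may change from line to line.

## 2 Background and Related Work

**Straight-Through Estimator.** The mean STE-gradient of a single filter was computed in [20, 15]. From [14] we take the planted model, the ergodic average, the splitting of the update into drift and perturbation, and the observation that label noise can expel the iterates from the teacher. Ying [21] uses the fact that identity STE, started at zero, keeps the first layer of a scalar-output dense network at rank one. This is an instance of the conservation law below. Eamaz [9] proves training-loss guarantees for wide networks and optimality of a last layer whose weights have stopped changing. Ichikawa, Kashiwamura and Sakata [13] derive high-dimensional dynamics for quantized linear regression. These works do not characterize the recoverable teachers.

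**Convex Optimization.** BinaryConnect has been interpreted as dual averaging [2] and as a generalized conditional gradient method [7]. After Lemma 1, our infinite-data iteration is a dual subgradient method with primal averaging [17], closely related to herding [1]. Our energy estimate descends from that literature and from Novikoff's perceptron proof [18]. The additional difficulty is that sampling errors never average out, since the same data are reused. The parity argument in Lemma 1 resembles the one used by Goel, Klivans and Meka [11] for a real-valued ReLU filter.

**Box Relaxations.** The constant two comes from Cover's counting theorem [6]. It is also the known threshold for recovering a binary vector from generic linear measurements by linear programming [8, 16]. What is new here is that this geometry governs STE training of a nonlinear network, in both directions.

## 3 Problem Setup

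The network has $K$ filters $w=(w_1,\dots,w_K)\in\mathbb R^P$, where $w_k\in\mathbb R^n$ and $P=Kn$. Each of its finitely many hidden units $u$ applies one filter to an ordered patch of $n$ distinct coordinates of the input $z\in\mathbb R^D$. Let $B_uw\in\mathbb R^D$ be that filter written into those coordinates, with zeros elsewhere. The output is
$$y(w;z)=\sum_u v_u\,\theta(\langle B_uw,z\rangle)\in\mathbb R^d ,$$
where the vectors $v_u\in\mathbb R^d$ are fixed and known. Put $\nu=\sum_u\|v_u\|$. This covers bias-free dense layers and convolutional layers of any stride.

Filters belong to a codebook $\mathcal C$ of unit vectors, with $2\le|\mathcal C|\le2^{bn}$ and $b\ge1$. Unit length is no restriction, because $\theta$ is scale invariant. Let $\mathbb Q=\mathcal C^K$. The quantizer returns a nearest point of $\mathbb Q$, with any fixed rule for ties:
$$\mathcal Q(x)\in\arg\max_{w\in\mathbb Q}\langle x,w\rangle .\tag{1}$$
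In the *binary case*, $\mathcal C=\{\pm1/\sqrt n\}^n$ and $\mathcal Q(x)=\operatorname{sign}(x)/\sqrt n$.

**Assumption 1 (Input Data).** The inputs $z^{(1)},\dots,z^{(N)}$ are independent copies of $z$, and one of the following holds.

- (G) $z\sim\mathcal N(0,I_D)$.
- (B) The codebook is binary, the entries of $z$ are i.i.d., symmetric and sub-Gaussian with unit variance, and $\Pr(z_1+\dots+z_n=0)=0$.

**Assumption 2 (Label Noise).** The labels are $y^{(i)}=y(w^*;z^{(i)})+\xi^{(i)}$ with $w^*\in\mathbb Q$. The noise vectors are i.i.d., independent of the inputs, and satisfy $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$, where $\sigma\ge0$.

### 3.1 STE-Gradient Method

Let $L(w)=\frac1{2N}\sum_i\|y(w;z^{(i)})-y^{(i)}\|^2$. Replacing $\theta'$ by the derivative of ReLU gives the surrogate Jacobian and gradient
$$J(w;z)h=\sum_uv_u\,\theta(\langle B_uw,z\rangle)\langle B_uh,z\rangle,\qquad \tilde\nabla L(w)=\frac1N\sum_{i}J(w;z^{(i)})^\top\big(y(w;z^{(i)})-y^{(i)}\big).$$
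Starting from $x^0\in\mathbb R^P$, the algorithm iterates
$$w^t=\mathcal Q(x^t),\qquad x^{t+1}=x^t-\eta_t\tilde\nabla L(w^t).\tag{2}$$

**Assumption 3 (Step Size).** $0<\eta_t\le\eta<\infty$, and $\tau_T:=\sum_{t<T}\eta_t\to\infty$.

The ergodic average and the mean error of the iterates are
$$\bar w^T=\frac1{\tau_T}\sum_{t<T}\eta_tw^t,\qquad \mathcal E_T=\frac1{\tau_T}\sum_{t<T}\eta_t\frac{\|w^t-w^*\|^2}{4K}.$$
In the binary case, $\mathcal E_T$ is the time-averaged fraction of wrong weights. All points of $\mathbb Q$ have norm $\sqrt K$, so
$$\|w-w^*\|^2=2\langle w^*,w^*-w\rangle\quad(w\in\mathbb Q),\qquad\text{and hence}\qquad 2\mathcal E_T\le\frac{\|\bar w^T-w^*\|}{\sqrt K}.\tag{3}$$
We denote the sampling error by
$$e(w)=\tilde\nabla L(w)-\mathbb E\tilde\nabla L(w),\qquad\delta_N=\max_{w\in\mathbb Q}\|e(w)\|.$$
Since $\mathbb Q$ is finite, Chebyshev's inequality shows that $\sqrt N\delta_N$ is bounded in probability.

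### 3.2 The Linearized Network

Deleting $\theta$ from the network leaves the map $z\mapsto(Aw)z$, where
$$A:\mathbb R^P\to\mathbb R^{d\times D},\qquad Aw=\sum_uv_u(B_uw)^\top .$$
Let $\mathcal T$ be the convex cone generated by $\{w-w^*:w\in\mathbb Q\}$. It is finitely generated, hence closed. Define
$$\mathcal F=\{q\in\operatorname{conv}\mathbb Q:Aq=Aw^*\},\qquad \kappa=\min_{h\in\mathcal T,\ \|h\|=1}\|Ah\|^2 .$$
We call $w^*$ **exposed** if some $Y\in\mathbb R^{d\times D}$ satisfies
$$\langle A^\top Y,w^*-w\rangle>0\quad\text{for all }w\in\mathbb Q\setminus\{w^*\}.$$
In the binary case this means that $w^*_j(A^\top Y)_j>0$ for every $j\in[P]$.

## 4 Main Results

Assumptions 1–3 are in force throughout.

### 4.1 The Learnability Criterion

**Theorem 1.** Fix the network, the teacher and the step sizes. The following are equivalent.

- (a) $w^*$ is exposed.
- (b) $\mathcal F=\{w^*\}$.
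- (c) $\kappa>0$.
- (d) For every $x^0$, $\bar w^T\to w^*$ in probability as $\min(N,T)\to\infty$.
- (e) For every $x^0$ there is a $T$ such that $\Pr(w^t=w^*\text{ for some }t\le T)\to1$ as $N\to\infty$.

In the binary case they are also equivalent to:

- (f) For every $x^0$, $\Pr(\mathcal Q(\bar w^T)=w^*)\to1$ as $\min(N,T)\to\infty$.

If $w^*$ is not exposed, the conclusions of (d) and (e) fail for every $x^0$ in an open half-space whose boundary contains the origin.

Thus ergodic convergence, hitting the teacher and exact recovery by rounding have the same answer. The map $A$ need not be injective.

### 4.2 Sample Complexity

For an exposed teacher, define the condition number $\Gamma=\nu(\nu+\sigma)/\kappa$.

**Theorem 2.** Let $w^*$ be exposed and $N\ge bP$. With probability at least $1-e^{-P}$, simultaneously for all $x^0$, all admissible step sizes and all $T\ge1$,
$$2\mathcal E_T\le\frac{\|\bar w^T-w^*\|}{\sqrt K}\le C\,\Gamma\sqrt{\frac{bn}N}+\frac{C}{\kappa\,\tau_T}\Big(\frac{\|x^0\|}{\sqrt K}+\eta\|A\|^2\Big).$$

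**Corollary 1.** In the binary case, the following hold on the event of Theorem 2.

1. If $N\ge C\Gamma^2n/\varepsilon^2$, then for all large $T$ we have $\mathcal E_T\le\varepsilon$, and $\mathcal Q(\bar w^T)$ has at most $\varepsilon^2P$ wrong weights.
2. If $N\ge C\Gamma^2Kn^2$, then $\mathcal Q(\bar w^T)=w^*$ for all large $T$.
3. If $N\ge C\Gamma^2K^2n^3$, then $w^t=w^*$ infinitely often. If also $\sigma=0$, then $w^t=w^*$ for all large $t$.

In the model of [14], $K=1$ and $A^\top A=\|v\|^2I$, and $\Gamma$ is the factor appearing in their bounds. There, part 2 matches their $O(n^2)$ bound and part 3 lowers $O(n^4)$ to $O(n^3)$.

### 4.3 Behavior When the Criterion Fails

Consider the linear program
$$\text{maximize }\langle x^0,q\rangle\quad\text{subject to}\quad q\in\operatorname{conv}\mathbb Q,\quad Aq=Aw^*.\tag{4}$$
Its feasible set $\mathcal F$ is a polytope, so its solution is unique for almost every $x^0$.

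**Theorem 3.** Let $w^*$ be any teacher, and suppose that (4) has a unique solution $q$. There is a constant $C_0$, independent of the sample, the step sizes and $T$, such that
$$\|\bar w^T-q\|\le C_0\big(\eta+\tau_T^{-1}+\delta_N\tau_T\big).$$

So for small steps and $1\ll\tau_T\ll\sqrt N$, STE solves (4). At later times the accumulated sampling error matters. With noisy labels it cannot be relied on to rescue the algorithm.

**Theorem 4.** Assume (G) and $\xi\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. Suppose that every filter is used, every $v_u$ is nonzero, and no two of the vectors $B_uw^*$ agree up to sign. If $w^*$ is not exposed, there is a $c_0>0$, independent of $N$, with the following property. For all large $N$, with probability at least $1/3$,
$$\liminf_{T\to\infty}\mathcal E_T\ge c_0\quad\text{for every }x^0\text{ and all admissible step sizes.}$$

### 4.4 A Phase Transition in the Width

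In this subsection the codebook is binary, $w^*$ is uniform on $\mathbb Q$ and independent of the second layer, and $0<\varepsilon\le1$. Let $R=\operatorname{rank}A\le dD$.

**Theorem 5.** For any architecture with $P\ge(2+\varepsilon)R$, the following hold.

- (a) The teacher is exposed with probability at most $e^{-\varepsilon^2P/18}$.
- (b) Let $x^0\sim\mathcal N(0,\varsigma^2I_P)$, with $\varsigma>0$, be independent of $w^*$. There is a $c_\varepsilon>0$, depending only on $\varepsilon$, such that with probability at least $1-e^{-c_\varepsilon P}$, every iterate $w^t$ with $\delta_N\tau_t\le c_\varepsilon\varsigma\sqrt P$ has at least $c_\varepsilon P$ wrong weights.

The time horizon in (b) grows like $\sqrt N$, so more data only lengthen it.

Now consider a one-dimensional convolution with $K$ channels, $m$ positions, stride $s$ and filter length $n=rs$. For $0\le j<m$, unit $(k,j)$ applies $w_k$ to coordinates $js+1,\dots,js+n$, and $D=(m+r-1)s$. Patches are disjoint when $r=1$, and $m=r=1$ is a dense layer. Put $M=md$, and let $V\in\mathbb R^{K\times M}$ have $k$-th row $(v_{kj})_j$.

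**Theorem 6.**

- (a) If $Kr\le(2-\varepsilon)M$, then for Lebesgue-almost every $V$ the teacher is exposed with probability at least $1-se^{-\varepsilon^2M/4}$.
- (b) Let $r=1$ and $K\le(2-\varepsilon)M$, and let $V$ have i.i.d. $\mathcal N(0,1)$ entries. With probability at least $1-3ne^{-\varepsilon^2M/512}$, the teacher is exposed and $\Gamma\le256(K^2m+K\sigma)/\varepsilon^2$.
- (c) Let $r=1$ and $K\ge2M$. Assume (G) and $\xi\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. Let $V$ have smallest row norm $v_{\min}>0$, and put $\Lambda=\nu(\nu+\sigma)/(\sigma v_{\min})$. If $n\ge CK$ and $N\ge C\Lambda^4K^2n$, then with probability at least $1-Ce^{-cn/\Lambda^2}$,
$$\liminf_{T\to\infty}\mathcal E_T\ge cK^{-5}\Lambda^{-8}\quad\text{for every }x^0\text{ and all admissible step sizes.}$$

Theorem 5 applies once $Kr\ge(2+\varepsilon)d(m+r-1)$. Hence, when $r-1=o(m)$ and $\log(2s)=o(M)$, learnability has a sharp threshold at
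$$Kr\sim2md,\qquad\text{that is,}\qquad P\sim2dD .$$
This is twice the number of real unknowns that the equations $Aw=Aw^*$ could determine. Parts (b) and (c) show the transition in the long-run error. Below it the error is $O(\sqrt{n/N})$, and above it the error has a floor independent of $N$. The constants on both sides are polynomial in the displayed parameters.

## 5 Proof Ideas

This section proves Theorems 1–4 in full, apart from a concentration lemma deferred to Appendix A. Theorems 5 and 6 are proved in Appendices B and C.

### 5.1 Linearization and Concentration of the STE-Gradient

Under Assumption 1, the law of $X=\langle B_uw,z\rangle$ is the same for all $u$ and all $w\in\mathbb Q$, and it has no atom at zero. Put $\beta=\mathbb E|X|/4$. Hölder's inequality gives $1=\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, so $\beta\ge c$.

**Lemma 1.** For every $w\in\mathbb Q$, $\ \mathbb E\tilde\nabla L(w)=\beta A^\top A(w-w^*)$.

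*Proof.* Let $a=B_uw$. The vector $\mathbb E[\theta(\langle a,z\rangle)z]$ is a multiple of $a$. Under (G) this follows from rotation invariance. Under (B), its entries off the support of $a$ vanish by independence, and on the support the variables $\operatorname{sign}(a_j)z_j$ are exchangeable. Taking the inner product with $a$ identifies the multiple as $\mathbb EX_+=2\beta$. Thus $f(z)=y(w;z)-y(w^*;z)$ satisfies
$$\mathbb E[f(z)z^\top]=2\beta A(w-w^*).$$

Since $\theta(t)+\theta(-t)=1$ for $t\ne0$, almost surely
$$f(-z)=-f(z),\qquad J(w;z)h-J(w;-z)h=(Ah)z .$$
The noise is centered and independent of $z$, and $-z$ has the same law as $z$. Therefore
$$\langle\mathbb E\tilde\nabla L(w),h\rangle=\mathbb E\langle J(w;z)h,f(z)\rangle=\tfrac12\mathbb E\langle(Ah)z,f(z)\rangle=\beta\langle Ah,A(w-w^*)\rangle.\qquad\blacksquare$$

**Lemma 2.** (i) If $N\ge bP$, then $\delta_N\le C\nu(\nu+\sigma)\sqrt{bP/N}$ with probability at least $1-e^{-P}$.

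(ii) In the binary case under (G), with probability at least $1-e^{-P}$, every $w\in\mathbb Q$ satisfies
$$\|e(w)-e(w^*)\|\le C\nu(\nu+\sigma)\Big(\|w-w^*\|^{1/4}\sqrt{P/N}+P/N\Big).$$

By Lemma 1, summing (2) gives
$$x^t=x^0+\beta A^\top A\sum_{i<t}\eta_i(w^*-w^i)-\sum_{i<t}\eta_ie(w^i).\tag{5}$$
In particular we obtain the conservation law
$$\langle x^t,h\rangle=\langle x^0,h\rangle-\sum_{i<t}\eta_i\langle e(w^i),h\rangle\qquad(h\in\ker A).\tag{6}$$

### 5.2 Finite-Sample Convergence Analysis

We track the accumulated error of all weights together.

**Lemma 3.** Let $q\in\mathcal F$, $p_t=q-w^t$ and $S_T=\sum_{t<T}\eta_tp_t=\tau_T(q-\bar w^T)$. Then
$$\frac\beta2\|AS_T\|^2+\langle x^0,S_T\rangle\le\frac{\beta\eta\|A\|^2}2\sum_{t<T}\eta_t\|p_t\|^2+\sum_{i<T}\eta_i\langle e(w^i),S_T-S_{i+1}\rangle .$$

*Proof.* Since $q\in\operatorname{conv}\mathbb Q$, (1) gives $\langle x^t,p_t\rangle\le0$. Substituting (5) and using $Aw^*=Aq$ yields
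$$\beta\langle AS_t,Ap_t\rangle+\langle x^0,p_t\rangle\le\sum_{i<t}\eta_i\langle e(w^i),p_t\rangle .$$
Multiply by $\eta_t$ and sum over $t<T$. On the left, use
$$2\eta_t\langle AS_t,Ap_t\rangle=\|AS_{t+1}\|^2-\|AS_t\|^2-\eta_t^2\|Ap_t\|^2.$$
On the right, exchange the sums and use $\sum_{i<t<T}\eta_tp_t=S_T-S_{i+1}$. ∎

*Proof of Theorem 2.* Take $q=w^*$. For every $T'$ we have $-S_{T'}\in\mathcal T$, so $\|AS_{T'}\|^2\ge\kappa\|S_{T'}\|^2$. By (3),
$$\sum_{t<T'}\eta_t\|p_t\|^2=2\langle w^*,S_{T'}\rangle\le2\sqrt K\,\|S_{T'}\| .$$
Fix $T$, and apply Lemma 3 at a time $T'\le T$ where $\|S_{T'}\|$ takes its largest value $S_{\max}$. Then $\|S_{T'}-S_{i+1}\|\le2S_{\max}$ for $i<T'$, so
$$\frac{\beta\kappa}2S_{\max}^2\le S_{\max}\Big(\|x^0\|+\beta\eta\|A\|^2\sqrt K+2\delta_N\tau_T\Big).$$
Since $\tau_T\|\bar w^T-w^*\|\le S_{\max}$, we obtain the deterministic bound
$$\|\bar w^T-w^*\|\le\frac{4\delta_N}{\beta\kappa}+\frac{2\big(\|x^0\|+\beta\eta\|A\|^2\sqrt K\big)}{\beta\kappa\,\tau_T}.\tag{7}$$
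Lemma 2(i) and (3) complete the proof. ∎

*Proof of Corollary 1.* Each wrong entry of $\mathcal Q(\bar w^T)$ contributes at least $1/n$ to $\|\bar w^T-w^*\|^2$. Together with Theorem 2 this gives part 1. Part 2 is the case $\varepsilon^2=1/(2P)$. For part 3 take $\varepsilon=1/(2P)$. The weighted fraction of times with $w^t\ne w^*$ is at most $P\mathcal E_T\le1/2$ for large $T$, so there are infinitely many visits. If $\sigma=0$, then $\tilde\nabla L(w^*)=0$ and the iteration stops at the first visit. ∎

*Proof of Theorem 3.* Let $\mathcal T_q$ be the closed convex cone generated by $\mathbb Q-q$. If $0\ne h\in\mathcal T_q$ and $Ah=0$, then $q+th\in\mathcal F$ for small $t>0$, so $\langle x^0,h\rangle<0$ by uniqueness. Consequently there are $\lambda,\gamma>0$ with
$$\gamma\|h\|\le\lambda\|Ah\|-\langle x^0,h\rangle\qquad(h\in\mathcal T_q).\tag{8}$$
Otherwise there would be unit vectors $h_k\in\mathcal T_q$ with $k\|Ah_k\|-\langle x^0,h_k\rangle<1/k$, and a limit point would satisfy $Ah=0$ and $\langle x^0,h\rangle\ge0$.

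Take $h=\bar w^T-q$. Dividing Lemma 3 by $\tau_T$ and using $\|p_t\|\le2\sqrt K$ gives
$$\frac{\beta\tau_T}2\|Ah\|^2-\langle x^0,h\rangle\le2\beta\eta K\|A\|^2+2\sqrt K\,\delta_N\tau_T .$$
Combine this with (8) and $\lambda\|Ah\|\le\frac{\beta\tau_T}2\|Ah\|^2+\frac{\lambda^2}{2\beta\tau_T}$. The result is
$$\gamma\|\bar w^T-q\|\le\frac{\lambda^2}{2\beta\tau_T}+2\beta\eta K\|A\|^2+2\sqrt K\,\delta_N\tau_T,\tag{9}$$
which proves the theorem. ∎

### 5.3 Necessity of the Criterion

Let $\Delta=\min\{\|w-w^*\|:w\in\mathbb Q,\ w\ne w^*\}$. We use two observations. First, (1) gives
$$h\in\mathcal T\text{ and }\langle x,h\rangle>0\quad\Longrightarrow\quad\mathcal Q(x)\ne w^*.\tag{10}$$
Second, (3) gives
$$w^t\ne w^*\text{ for all }t<T\quad\Longrightarrow\quad\|\bar w^T-w^*\|\ge\Delta^2/(2\sqrt K).\tag{11}$$

*Proof of Theorem 1.* **Step 1: (a), (b) and (c) are equivalent.** Assume (a), and write $q\in\mathcal F$ as a convex combination $\sum_w\lambda_ww$. Then $\sum_w\lambda_w\langle A^\top Y,w^*-w\rangle=0$, which forces $\lambda_{w^*}=1$. This is (b).

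If (c) fails, there is a nonzero $h\in\mathcal T\cap\ker A$. Then $w^*+th\in\mathcal F$ for small $t>0$, so (b) fails.

Assume (c). Any convex combination $h$ of the vectors $w-w^*$ with $w\ne w^*$ has $\langle h,w^*\rangle<0$ by (3). Hence $h\ne0$ and $Ah\ne0$. Strictly separating the origin from the compact convex set of these images gives (a).

**Step 2: sufficiency.** Under (c), statements (d) and (f) follow from (7), since $\delta_N\to0$ in probability. For (e), fix $T$ so that the second term of (7) is less than $\Delta^2/(2\sqrt K)$, and apply (11).

**Step 3: necessity for (d) and (e).** If (c) fails, take a unit vector $h\in\mathcal T\cap\ker A$ and any $x^0$ with $\langle x^0,h\rangle>0$. For each fixed $T$, the event $\delta_N\tau_T<\langle x^0,h\rangle$ has probability tending to one. On it, (6) and (10) give $w^t\ne w^*$ for all $t\le T$. So (e) fails, and (d) fails by (11).

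**Step 4: necessity for (f).** If (b) fails, the polytope $\mathcal F$ has a vertex $q\ne w^*$. Some coordinate satisfies $q_j=-w_j^*$. Otherwise the segment from $w^*$ to $q$ could be extended beyond $q$ inside the cube, and $q$ would not be a vertex.

Choose $x^0$ for which $q$ is the unique solution of (4). Multiplying $x^0$ by a positive number multiplies $\lambda$ and $\gamma$ in (8) by that number. We may therefore assume $2\beta\eta K\|A\|^2/\gamma<1/(2\sqrt n)$. By (9), for every sufficiently large fixed $T$, we have $\|\bar w^T-q\|<1/\sqrt n$ with probability tending to one as $N\to\infty$. On that event $\mathcal Q(\bar w^T)_j=-w_j^*$. ∎

To pass to unlimited training times we use the following occupation-time lemma.

**Lemma 4.** Let $a_t\in[0,1]$, $\bar a_T=\tau_T^{-1}\sum_{t<T}\eta_ta_t$ and $\alpha\in(0,1]$. Suppose that for all large $T$, $\bar a_T\le\alpha$ implies $a_T\ge\alpha$. Then $\liminf\bar a_T\ge\alpha$.

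*Proof.* Put $U_T=\sum_{t<T}\eta_t(a_t-\alpha)$. For large $T$, if $U_T\le0$ then $U_{T+1}\ge U_T$, and if $U_T>0$ then $U_{T+1}\ge-\eta$. So $U_T$ is bounded below. Divide by $\tau_T\to\infty$. ∎

*Proof of Theorem 4.* Take a unit vector $h\in\mathcal T\cap\ker A$ and a hidden unit $u$ with $B_uh\ne0$. The map $z\mapsto J(w^*;z)h$ is linear on each cell cut out by the distinct hyperplanes $(B_{u'}w^*)^\perp$. Across the hyperplane of $u$, its matrix changes by $\pm v_u(B_uh)^\top\ne0$. Hence $\mathbb E\|J(w^*;z)h\|^2>0$. By the central limit theorem,
$$\zeta:=-\sqrt N\langle e(w^*),h\rangle=\frac1{\sqrt N}\sum_i\langle\xi^{(i)},J(w^*;z^{(i)})h\rangle$$
converges in law to a nondegenerate centered Gaussian. So there are constants $\zeta_0,\zeta_1>0$ such that, for large $N$, the event $\{\zeta\ge\zeta_0,\ \sqrt N\delta_N\le\zeta_1\}$ has probability at least $1/3$.

On this event, let $a_t=\mathbf 1_{\{w^t\ne w^*\}}$. By (6),
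$$\langle x^T,h\rangle\ge\langle x^0,h\rangle+\frac{\tau_T}{\sqrt N}\big(\zeta_0-(\zeta_0+\zeta_1)\bar a_T\big).$$
If $\bar a_T\le\alpha:=\zeta_0/(2\zeta_0+2\zeta_1)$ and $T$ is large, the right side is positive, so $a_T=1$ by (10). Lemma 4 gives $\liminf\bar a_T\ge\alpha$, and therefore $\liminf\mathcal E_T\ge\alpha\Delta^2/(4K)$. ∎

## 6 Examples

**Overlapping Patches.** For the convolution of Section 4.4 with $K=1$ and $V\ne0$, each block of $A$ is multiplication by a nonzero polynomial (Appendix B.2). So $A$ is injective and every teacher is learnable, whatever the overlap.

**Two Dense Neurons.** For a binary dense layer with one output and nonzero weights $v_k$, the $k$-th block of $A^\top Y$ is $v_kY^\top$. The teacher is therefore exposed exactly when all the vectors $\operatorname{sign}(v_k)w_k^*$ coincide. With $v=(2,1)$, a noiseless label reveals both hidden activations, yet no teacher with $w_1^*\ne w_2^*$ is learnable in the sense of Theorem 1. The obstruction lies in the algorithm, not in the data.

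**Sparse Ternary Weights.** Let $r=1$, and let $\mathcal C$ consist of the vectors with exactly $k_0$ nonzero entries, each equal to $\pm1/\sqrt{k_0}$. View weights as $K\times n$ matrices. Every $q\in\mathcal F$ has $V^\top q=V^\top w^*$ and entrywise $\ell_1$ norm at most that of $w^*$. So $w^*$ is exposed whenever each of its columns is the unique $\ell_1$ minimizer with its image under $V^\top$. For Gaussian $V$ and at most $k_1$ nonzeros per column, this holds with high probability once $M\ge Ck_1\log(eK/k_1)$ [10, Chapter 9]. Sparse networks can thus be learnable at widths far above $2M$.

**Non-Gaussian Data and Normalization.** The experiments in [14] show that STE works on uniform and Bernoulli inputs after standardization. The standardized laws are uniform on $[-\sqrt3,\sqrt3]$ and on $\{\pm1\}$. Both satisfy (B), the latter for odd $n$, as in those experiments. Corollary 1 therefore proves recovery for both.

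## 7 Concluding Remarks

For two-layer networks with a known second layer, the ReLU STE has exactly the power of one convex relaxation. This yields a necessary and sufficient condition for learning, a sample complexity linear in the filter dimension, and a capacity of two binary weights per input–output pair.

Some cases remain outside the analysis. For noiseless labels and a teacher that is not exposed, our lower bounds last for a training time of order $\sqrt N$, and we do not determine what happens afterward. We do not claim that the exponents in parts 2 and 3 of Corollary 1 are optimal. Finally, Lemma 1 uses the identity $\theta(t)+\theta(-t)=1$ for the surrogate derivative. Clipped surrogates violate it, so the capacity bound is not asserted for them.

# Supplementary Materials

## A Concentration Bounds for the STE-Gradient

*Proof of Lemma 2.* Fix a $1/2$-net of the unit sphere of $\mathbb R^P$ with at most $5^P$ points. The norm of a vector is at most twice its largest inner product with a net point.

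(i) Fix $w\in\mathbb Q$ and a unit vector $h$. Then $\langle\tilde\nabla L(w),h\rangle$ is an average of $N$ independent copies of
$$\sum_u\theta(\langle B_uw,z\rangle)\,\langle B_uh,z\rangle\,\langle v_u,f(z)-\xi\rangle,$$
with $f$ as in Lemma 1. Since $\|B_uh\|\le1$ and $\|f\|\le\nu$, this variable has $\psi_1$ norm at most $C\nu(\nu+\sigma)$. For $N\ge bP$, Bernstein's inequality [19, Section 2.8] gives
$$|\langle e(w),h\rangle|\le C\nu(\nu+\sigma)\sqrt{bP/N}$$
except with probability $2e^{-5bP}$. A union bound over at most $2^{bP}5^P$ pairs $(w,h)$ proves (i).

(ii) Let $\chi_u=\theta(\langle B_uw,z\rangle)-\theta(\langle B_uw^*,z\rangle)$. For Gaussian $z$, $\Pr(\chi_u\ne0)$ is the angle between the two filters divided by $\pi$, so it is at most $\|w-w^*\|$. The quantity $\langle\tilde\nabla L(w)-\tilde\nabla L(w^*),h\rangle$ is an average of independent copies of
$$Z=\sum_u\langle B_uh,z\rangle\Big[\theta(\langle B_uw,z\rangle)\sum_{u'}\langle v_u,v_{u'}\rangle\chi_{u'}-\chi_u\langle v_u,\xi\rangle\Big].$$
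Every term contains a factor $\chi$. By Cauchy–Schwarz, $\|\chi W\|_{L^p}\le\Pr(\chi\ne0)^{1/(2p)}\|W\|_{L^{2p}}$ for any random variable $W$. Minkowski's inequality then gives
$$\mathbb E|Z|^p\le p!\,\big(C\nu(\nu+\sigma)\big)^p\,\|w-w^*\|^{1/2}\qquad(p\ge2).$$
We use the moment form of Bernstein's inequality [4, Theorem 2.10]. If $\mathbb E|Z|^p\le\frac{p!}2a_1a_2^{p-2}$ for all integers $p\ge2$, then the sample mean is within $\sqrt{2a_1t/N}+a_2t/N$ of $\mathbb EZ$, except with probability $2e^{-t}$. Take $t=5P$ and apply the same union bound. ∎

## B Capacity Analysis

We use the following classical counts [6]. On $\mathbb R^k$, a family of $p$ linear functionals realizes at most $2\sum_{i<k}\binom{p-1}i$ strict sign patterns. Equality holds if every subfamily of size at most $k$ is linearly independent. As a fraction of all $2^p$ patterns, this count is
$$\Phi(p,k)=\Pr\big(\operatorname{Bin}(p-1,\tfrac12)<k\big).$$
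A family of $p$ affine functions on $\mathbb R^k$ realizes at most $\sum_{i\le k}\binom pi$ strict sign patterns.

### B.1 Proof of Theorem 5

Let $\mathcal L=\operatorname{range}A^\top$, a subspace of dimension $R$.

(a) Exposed teachers correspond to strict sign patterns of vectors in $\mathcal L$, so the probability is at most $\Phi(P,R)$. The binomial mean exceeds $R-1$ by at least $P/2-R\ge\varepsilon P/6$. Hoeffding's inequality gives the bound.

(b) Dividing all latent vectors by $\varsigma$, we may assume $\varsigma=1$. Let $H$ be the binary entropy, $H_0=H(1/(2+\varepsilon))<1$, and $\alpha\in(0,1/4)$. Let $O_w$ be the open orthant containing $w$, and put $\pi_w=\Pr(x^0\in O_w+\mathcal L)$. The affine count applied to $x^0+\mathcal L$ gives
$$\sum_w\pi_w\le\sum_{i\le R}\binom Pi\le2^{H_0P}.$$

Call $w$ *accessible* if $x^0+\alpha\operatorname{sign}(w)\in O_w+\mathcal L$. For a standard Gaussian vector $g$, a Borel set $G$ and a vector $a$, Cauchy–Schwarz gives
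$$\Pr(g+a\in G)=\mathbb E\big[\mathbf 1_G(g)e^{\langle a,g\rangle-\|a\|^2/2}\big]\le\Pr(g\in G)^{1/2}e^{\|a\|^2/2}.$$
So the expected number of accessible points is at most
$$e^{\alpha^2P/2}\sum_w\pi_w^{1/2}\le e^{\alpha^2P/2}\,2^{(1+H_0)P/2}.$$
The teacher is uniform and independent of $x^0$. It therefore lies within Hamming distance $2\alpha P$ of an accessible point with probability at most
$$e^{\alpha^2P/2}\,2^{\,(H(2\alpha)-(1-H_0)/2)P}.$$
Choose $\alpha=\alpha(\varepsilon)$ so that this is at most $e^{-c_\varepsilon P}$, and decrease $c_\varepsilon$ if necessary so that $c_\varepsilon\le\alpha^{3/2}$.

Suppose $\delta_N\tau_t\le c_\varepsilon\sqrt P$. By (5), $x^t=x^0+l+E$ with $l\in\mathcal L$ and $\|E\|^2\le\alpha^3P$. At most $\alpha P$ coordinates have $|E_j|\ge\alpha$. Let $w'\in\mathbb Q$ have the sign of $(x^0+l)_j$ on those coordinates and agree with $w^t$ elsewhere. Then $\operatorname{sign}(w'_j)(x^0+l)_j>-\alpha$ for all $j$, so $w'$ is accessible. Outside the exceptional event, $w'$ has more than $2\alpha P$ wrong weights, and so $w^t$ has more than $\alpha P$. ∎

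### B.2 Proof of Theorem 6(a)

Group the filter entries by their index modulo $s$. Then $A$ is a direct sum of $s$ copies of a map $A_0$ on $\mathbb R^{Kr}$. Writing $v_k(X)=\sum_{j<m}v_{kj}X^j$, we can identify $A_0$ with
$$(h_1,\dots,h_K)\mapsto\sum_kv_k(X)h_k(X),\qquad\deg h_k<r .$$
Its columns are the $\mathbb R^d$-valued polynomials $X^iv_k(X)$, $0\le i<r$. The teacher is exposed exactly when each of its $s$ blocks has the strict sign pattern of a vector in $\operatorname{range}A_0^\top$.

We claim that for almost every $V$, every set of at most $M$ columns of $A_0$ is independent. Let $I$ be such a set of pairs $(k,i)$. Choose $M$ distinct positive numbers $t_{o,j}$, indexed by $(o,j)\in[d]\times[m]$. Assign distinct indices $(o,j)$ to the elements of $I$. Form the square matrix whose rows evaluate component $o$ of the chosen columns at $t_{o,j}$, for the assigned indices. Its determinant is a polynomial in $V$.

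By interpolation, choose $V$ so that component $o$ of $v_k(t_{o,j})$ equals one if $(o,j)$ is assigned to a pair with first entry $k$, and zero otherwise. The matrix is then block diagonal. Each block has entries $t^i$, with distinct positive nodes $t$ and distinct exponents $i$, and is nonsingular by Descartes' rule of signs. So the determinant is not the zero polynomial, which proves the claim.

If $Kr\le M$, then $A_0$ is injective and every teacher is exposed. Otherwise compose $A_0$ with a generic linear map into $\mathbb R^M$. This keeps every $M$ columns independent and can only shrink the row space. By Cover's count, a given block fails to be exposed with probability at most $1-\Phi(Kr,M)$. This binomial has at most $2M$ trials and mean at most $M-\varepsilon M/2$, so Hoeffding's inequality bounds the probability by $e^{-\varepsilon^2M/4}$. Sum over the $s$ blocks. ∎

### B.3 Proof of Theorem 6(b)

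The claim is vacuous unless $\varepsilon\sqrt M\ge16$, so assume this. Here $A$ applies $V^\top$ to each of the $n$ columns of the weight matrix, and $\mathcal T=\{h:h_jw_j^*\le0\text{ for all }j\}$ is a product of $n$ orthants of $\mathbb R^K$.

Gordon's theorem [12], combined with Gaussian concentration, gives the following. For a closed set $\Omega$ of unit vectors in $\mathbb R^K$, with probability at least $1-e^{-t^2/2}$,
$$\min_{a\in\Omega}\|V^\top a\|\ge\sqrt M-1-\mathbb E\max_{a\in\Omega}\langle g,a\rangle-t,\qquad g\sim\mathcal N(0,I_K).$$
For the unit vectors of an orthant, the expectation is at most $\mathbb E\|g_+\|\le\sqrt{K/2}\le(1-\varepsilon/4)\sqrt M$. Taking $t=\varepsilon\sqrt M/16$ for each column gives $\kappa\ge\varepsilon^2M/64$, except with probability $ne^{-\varepsilon^2M/512}$.

Also $\nu\le\sqrt{Km}\,\|V\|_F\le2K\sqrt{mM}$, except with probability $e^{-KM/2}$. Substituting into $\Gamma=\nu(\nu+\sigma)/\kappa$ proves the bound. ∎

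## C Long-Time Failure above the Threshold

*Proof of Theorem 6(c).* Note that $\Lambda\ge\nu/v_{\min}\ge1$. In this proof $z_j\in\mathbb R^n$ denotes the $j$-th patch.

**Step 1: Many conserved quantities.** The columns of $w^*$ are independent, and each is exposed with probability at most $\Phi(K,M)\le1/2$. Except with probability $Ce^{-cn}$, the set $I$ of non-exposed columns has size $n'\ge n/4$, and
$$\Big\|\sum_kg_kw_k^*\Big\|^2\ge\tfrac12\|g\|^2\qquad(g\in\mathbb R^K).\tag{12}$$
The first statement is Hoeffding's inequality. The second is the smallest singular value bound for a random sign matrix with $n\ge CK$ [19, Theorem 4.6.1]. Fix such a teacher.

For each $\ell\in I$, the separation argument in Step 1 of Theorem 1, applied to that column, gives a unit vector $h^\ell\in\mathcal T\cap\ker A$ supported on column $\ell$. These vectors are orthonormal. If $\langle x,h^\ell\rangle>0$, then $\mathcal Q(x)$ has a wrong weight in column $\ell$.

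**Step 2: The noise acts on each of them.** Let $a\in\mathbb R^K$ be column $\ell$ of $h^\ell$. Output component $o$ of $J(w^*;z)h^\ell$ equals
$$\sum_{j,k}v_{kjo}\,a_k\,\theta(\langle w_k^*,z_j\rangle)\,z_{j\ell}.$$
Let $i\ne\ell$ and $X=\langle w_k^*,z_j\rangle$. Gaussian conditioning gives
$$\mathbb E[z_{j\ell}^2z_{ji}\mid X]=w_{ki}^*\big(X^3/n+(1-3/n)X\big),\qquad\text{so}\qquad\mathbb E[\theta(X)z_{j\ell}^2z_{ji}]=\frac{1-1/n}{\sqrt{2\pi}}\,w_{ki}^* .$$
The functions $z_{j\ell}z_{ji}$, over all $j$ and all $i\ne\ell$, are orthonormal, and each is orthogonal to every function of a different patch. Bessel's inequality yields
$$\mathbb E\|J(w^*;z)h^\ell\|^2\ge\frac{(1-1/n)^2}{2\pi}\sum_{j,o}\sum_{i\ne\ell}\Big(\sum_kv_{kjo}a_kw_{ki}^*\Big)^2.$$
By (12), and Cauchy–Schwarz for the omitted term $i=\ell$, the multiple sum is at least $(\frac12-\frac Kn)\sum_{k,j,o}a_k^2v_{kjo}^2$. Hence $\mathbb E\|J(w^*;z)h^\ell\|^2\ge2\gamma^2$, where $\gamma=cv_{\min}$.

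**Step 3: Many are pushed the wrong way.** For $\ell\in I$, put $\zeta_\ell=-\sqrt N\langle e(w^*),h^\ell\rangle/\sigma$. Given the inputs, $\zeta$ is a centered Gaussian vector with covariance
$$\Sigma_{\ell\ell'}=\frac1N\sum_i\big\langle J(w^*;z^{(i)})h^\ell,\,J(w^*;z^{(i)})h^{\ell'}\big\rangle .$$
For a unit vector $h$, the variable $\|J(w^*;z)h\|^2$ has $\psi_1$ norm at most $C\nu^2$. Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^{n'}$ gives $\|\Sigma-\mathbb E\Sigma\|\le C\nu^2\sqrt{n/N}$, except with probability $2e^{-n}$. Since $N\ge C\Lambda^4n$, on this event $\Sigma_{\ell\ell}\ge\gamma^2$ for all $\ell$ and $\|\Sigma\|\le C\nu^2$.

Define
$$F(\zeta)=\sum_{\ell\in I}\min\{(\zeta_\ell/\gamma)_+,1\}.$$
This function is $\sqrt{n'}/\gamma$-Lipschitz and is at most the number of positive entries of its argument. Its conditional mean is at least $n'\Pr(\mathcal N(0,1)\ge1)\ge0.15n'$. Gaussian concentration gives $F(\zeta)\ge0.1n'$, except with probability $e^{-cn\gamma^2/\nu^2}$, which is at most $e^{-cn/\Lambda^2}$ after changing $c$.

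**Step 4: Occupation time.** Work on the preceding events and that of Lemma 2(ii). None of them depends on $x^0$ or the step sizes. Define $\rho\in\mathbb R^{I}$ by
$$\langle x^T,h^\ell\rangle=\frac{\sigma\tau_T}{\sqrt N}(\zeta_\ell+\rho_\ell).$$
By (6) and the orthonormality of the $h^\ell$,
$$\|\rho\|\le\frac{\sqrt N}{\sigma\tau_T}\Big(\|x^0\|+\sum_{t<T}\eta_t\|e(w^t)-e(w^*)\|\Big).$$
Lemma 2(ii) and Jensen's inequality then give
$$\|\rho\|\le\frac{\sqrt N\|x^0\|}{\sigma\tau_T}+Cv_{\min}\Lambda\sqrt n\Big(\sqrt K\,(4K\mathcal E_T)^{1/8}+K\sqrt{n/N}\Big).$$
Let $\alpha=cK^{-5}\Lambda^{-8}$ with $c$ sufficiently small. If $T$ is large and $\mathcal E_T\le\alpha$, the assumption on $N$ gives $\|\rho\|\le0.05\gamma\sqrt{n'}$. It follows that $F(\zeta+\rho)\ge0.05n'\ge n/80$.

By Step 1, $w^T$ then has at least $n/80$ wrong weights, a fraction $1/(80K)\ge\alpha$ of all weights. Lemma 4, applied with $a_t=\|w^t-w^*\|^2/(4K)$, gives $\liminf\mathcal E_T\ge\alpha$. ∎
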